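# Nearly Orthonormal Local Bases With One Neuron Per Basis Function and Optimal Periodic Sobolev Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixing the hidden parameters of a feedforward network reduces training to linear least squares, which works well when the hidden neurons are both accurate and well conditioned. The local bases of Meade and Zeldin approximate functions of smoothness $\alpha$ in $d$ variables at the rate $N^{-\alpha/d}$, up to a logarithmic factor, but their condition numbers diverge. This paper removes both defects for periodic functions on a cube by using two hidden layers. The transfer functions covered include the hyperbolic tangent and the arctangent, shifted to be positive.

Networks with $N+O((\ln N)^{5d})$ neurons are constructed in which each of the $N$ neurons of the second layer is itself a positive local basis function. The rate is optimal for all $\alpha$ simultaneously, derivatives included, and for large $N$ the condition number can be kept below any prescribed number greater than one.

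The trade-off with the error constant is also determined, with frequencies measured in the maximum norm. Among all nonnegative bases whose errors are asymptotically within a factor $\lambda^{-\alpha}$ of the Kolmogorov widths for every $\alpha$, where $0<\lambda<1$, the least limiting condition number is $\bigl(1+\Theta(\ln\frac1{1-\lambda})\bigr)^d$. The networks attain it. For the hyperbolic tangent, a second construction with a wider first layer also controls the weights.

## Nomenclature

| | |
|---|---|
| $A,B$ | Riesz bounds |
| $c,C$ | positive constants independent of $N$ and of the target |
| $f,\ f_\Omega,\ f_a$ | target, its band-limited part, and its network approximation |
| $g_k$ | output of the $k$-th neuron of the second hidden layer |
| $N=M^d$ | width of the second hidden layer |
| $Q$ | cube $[0,1]^d$ |
| $S$ | transfer function |
| $W$ | width of the first hidden layer |
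| $\kappa$ | condition number of the Gram matrix in $L^2(Q)$ |
| $\lambda$ | resolved fraction of the Nyquist frequency $\pi M$ |
| $\hat\varphi$ | Fourier transform $\int\varphi(y)e^{-\mathrm i\xi y}dy$ |
| $\varphi^\circ$ | periodization $\sum_l\varphi(\cdot+Ml)$ |

## 1. Introduction

A feed-forward artificial neural network (FFANN) with prescribed hidden parameters has the response

$$f_a(x)=\sum_{k=1}^N c_kg_k(x). \tag{1}$$

Its output weights $c_k$ can be computed like the coefficients of a finite element expansion. The span of the $g_k$ determines the accuracy of the result, and their Gram matrix determines the stability of the computation.

Meade and Zeldin [1] took the $g_k$ to be shifts of a bell-shaped combination of sigmoids. Their main result (Proposition 2 and Eq. (43) of [1]) gives the error $N^{-\alpha/d}$, up to a logarithmic factor, for targets in $H^\alpha$ and bells with exponentially decaying Fourier transform. This accuracy comes from letting the bells overlap more and more. By Eq. (38) of [1], the condition number then grows at least like the inverse square of the error bound.

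The logarithm by itself can be removed with one hidden layer [2–5]. Stability is a separate difficulty. The optimal-rate bases of Bi and Deng [5], built from the same difference of hyperbolic tangents, have condition number $\exp(\Theta(N^{1/d}\ln N))$ on the ball for $d\ge3$ [6].

In this paper, bases are constructed for periodic targets on a cube such that: 1) each basis function is positive, local, and the output of a single neuron, 2) the remaining neurons are polylogarithmic in number, 3) one network gives the optimal rate for every smoothness and every derivative, and 4) the condition number is bounded, and can be made arbitrarily close to one. It is further shown that no nonnegative basis, however it is generated, has a better trade-off between condition number and error constant, apart from constants depending on $d$.

Section 2 describes the networks, and Section 3 gives the positive bases that they emulate. Section 4 states the approximation results. Section 5 states the matching lower bounds and compares the results with the literature. Examples and conclusions follow in Sections 6 and 7. All proofs are collected in the appendix.

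## 2. Feed-Forward Networks and Single-Neuron Bases

The basis functions in Eq. (1) will have the form

$$g_k(x)=S(T_k(x)),\qquad T_k(x)=b_{k0}+\sum_{l=1}^W b_{kl}\,S(\langle w_l,x\rangle+\theta_l). \tag{2}$$

The first layer is shared, so the network has $N+W$ hidden neurons.

A transfer function $S$ is called *admissible* if it is infinitely differentiable and strictly increasing on $(-\infty,0]$ and meets two conditions. First, for some $a>0$,

$$|S^{(m)}(t)|\le C_m(1+|t|)^{-m-a},\qquad t\le0,\quad m=0,1,\dots \tag{3}$$

Second, for some $s_0>0$ and $0<\theta<1$, the inverse $S^{-1}$ extends holomorphically to the union of the discs $|z-s|<\theta s$, $0<s<s_0$, and

$$|S^{-1}(z)|\le C|S^{-1}(s)|\qquad\text{for } |z-s|<\theta s. \tag{4}$$

It may be assumed that $s_0\le S(-1)$. The principal example is

$$S(t)=\frac{1+\tanh(t/2)}2=\frac1{1+e^{-t}}. \tag{5}$$

## 3. Properties of Positive Shift-Invariant Bases

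Throughout, $|\cdot|$ is the maximum norm of a vector and $\|\cdot\|$ is the norm of $L^2(Q)$. Let $e_j(x)=e^{2\pi\mathrm i\langle j,x\rangle}$. For $f=\sum_{j\in\mathbb Z^d}f_je_j$ put

$$\|f\|_\alpha^2=\sum_j(1+|2\pi j|^2)^\alpha|f_j|^2,\qquad f_\Omega=\sum_{|2\pi j|\le\Omega}f_je_j. \tag{6}$$

This norm is equivalent to the usual norm of the periodic Sobolev space $H^\alpha_{\rm per}$, and

$$\|f-f_\Omega\|_\nu\le\Omega^{-(\alpha-\nu)}\|f\|_\alpha,\qquad0\le\nu\le\alpha. \tag{7}$$

The condition number $\kappa$ of a basis is the ratio of the largest to the smallest eigenvalue of its Gram matrix. A quantity is called *negligible* if it is $O(M^{-r})$ for every $r$, uniformly in $x$ and $k$.

Let $\omega(y)=e^{-\sqrt{|y|}}$. A *profile* is a function $\varphi$, holomorphic for $|\operatorname{Im}z|<1$ and real on the real line, such that for some $b,c,C>0$

$$\varphi(y)\ge c\,\omega(by),\qquad|\varphi(y+\mathrm i\eta)|\le C\omega(by)\qquad(y\in\mathbb R,\ |\eta|<1). \tag{8}$$

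The matching upper and lower bounds make $S^{-1}$ of a small multiple of $\varphi$ holomorphic in a strip. This is what allows a small first layer.

**Lemma 1.** *For every $0<\lambda<1$ there are an integer $M_0$, finitely many profiles, and constants $A_1,B_1>0$ with the following property. For each multiple $M$ of $M_0$ there are functions $\phi_1,\dots,\phi_M$, each an integer shift of the periodization of one of the profiles, whose span contains $e^{\mathrm i\xi y}$ for all $\xi\in(2\pi/M)\mathbb Z$ with $|\xi|\le\lambda\pi$. They satisfy*

$$A_1\sum|c_k|^2\le\int_0^M\Bigl|\sum c_k\phi_k\Bigr|^2dy\le B_1\sum|c_k|^2,\qquad\frac{B_1}{A_1}\le1+\frac{C_0}2\ln\frac1{1-\lambda}, \tag{9}$$

*where $C_0$ is an absolute constant. If $\lambda$ is at most an absolute constant $\lambda_0>0$, then one profile suffices and $M_0=1$.*

For small $\lambda$ the profile is a perturbed box function whose transform vanishes near the nonzero multiples of $2\pi$. This is an infinite-order form of the Strang–Fix conditions [7]. For $\lambda$ near one, the construction starts from Meyer's scaling function and the splitting trick for wavelet packets [8], and then adds positive low-frequency terms that do not change the span.

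## 4. Approximation Properties of Single-Neuron Bases

Two methods of realizing tensor products of these bases by Eq. (2) are given. The first keeps the first layer small, and the second keeps the weights small.

### 4.1 First Method: A Polylogarithmic First Layer

The main result is the following.

**Proposition 1.** *Let $S$ be admissible, $d\ge1$ and $0<\lambda<1$. For every sufficiently large multiple $M$ of $M_0$ there is a network of the form of Eq. (2) with*

$$N=M^d,\qquad W\le C(\ln N)^{5d}, \tag{10}$$

*which has the following properties.*

*1) Stability. There are $A,B>0$, independent of $N$, such that*

$$\frac AN\sum c_k^2\le\Bigl\|\sum c_kg_k\Bigr\|^2\le\frac BN\sum c_k^2,\qquad\kappa\le\frac BA\le\Bigl(1+C_0\ln\frac1{1-\lambda}\Bigr)^d. \tag{11}$$

*2) Locality. There are centers $x^k\in Q$ and a negligible $\varepsilon_N$ such that, with the periodic distance on $Q$,*

$$0<g_k(x)\le C\exp\Bigl(-c\sqrt{M\operatorname{dist}(x,x^k)}\Bigr)+\varepsilon_N. \tag{12}$$

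*3) Accuracy. There is one linear map $f\mapsto f_a\in\operatorname{span}\{g_k\}$ such that, for all $0\le\nu\le\alpha$ and $f\in H^\alpha_{\rm per}$,*

$$\|f-f_a\|_{H^\nu(Q)}\le CN^{-(\alpha-\nu)/d}\|f\|_\alpha, \tag{13}$$

$$\|f-f_a\|\le(1+o(1))\,(\lambda\pi N^{1/d})^{-\alpha}\|f\|_\alpha. \tag{14}$$

*The hidden parameters do not depend on $f$, $\alpha$ or $\nu$. The constant in Eq. (13) and the term $o(1)$ may depend on $S,d,\lambda,\alpha,\nu$, but not on $f$.*

For any $\varepsilon>0$, a small fixed $\lambda$ gives $\kappa\le1+\varepsilon$. The neurons are then, up to negligible errors, the periodic grid shifts of a single function, as in [1].

Nonperiodic targets are covered on interior subdomains. Let $\mathcal B$ be a domain whose closure lies in the interior of $Q$. Multiplying $f\in H^\alpha(\mathbb R^d)$ by a fixed smooth cutoff and applying Eq. (13) gives

$$\|f-f_a\|_{H^\nu(\mathcal B)}\le CN^{-(\alpha-\nu)/d}\|f\|_{H^\alpha(\mathbb R^d)}. \tag{15}$$

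The Gram matrix is still the one taken over $Q$.

### 4.2 Second Method: Controlled Weights

The first method uses high-order divided differences, and no bound on its weights $b_{kl}$ is claimed. Very large hidden weights are not needed for stability, however.

**Proposition 2.** *For the transfer function of Eq. (5), properties 1)–3) of Proposition 1 can also be obtained with*

$$W\le CN^{1/d}(\ln N)^{6d+6},\qquad|w_l|,|\theta_l|\le CN^{1/d}(\ln N)^3,\qquad|b_{kl}|\le C(\ln N)^6. \tag{16}$$

For $d\ge2$ this network still has $N+o(N)$ neurons. In both methods, Eq. (11) bounds the root mean square of the output weights by $C\|f_a\|$.

## 5. Optimality of the Network Approximation

The next result applies to arbitrary nonnegative functions. It therefore covers the last hidden layer of any network with a nonnegative transfer function, whatever its depth and weights.

**Proposition 3.** *Let $g_1,\dots,g_N\in L^2(Q)$ be nonnegative and linearly independent, with span $V$ and condition number $\kappa$. Let $n\ge1$ and $0\le\varepsilon\le1/2$. Suppose that $\operatorname{dist}(f,V)\le\varepsilon\|f\|$ for every trigonometric polynomial $f$ with frequencies $|j|\le n$. Put $\lambda=(2n+1)N^{-1/d}$ and $\eta=\lambda^{-d}-1+\varepsilon^2$. Then*

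$$\kappa\ge1+c_d\lambda-\varepsilon \tag{17}$$

*and*

$$\kappa\ge c_d\Bigl(\ln_+\frac1{\eta^{1/d}+(n+1)^{-1}}\Bigr)^d, \tag{18}$$

*where $c_d>0$ depends only on $d$ and $\ln_+=\max(\ln,0)$.*

To compare this with Eq. (14), let $E_\alpha(V)=\sup\{\operatorname{dist}(f,V):\|f\|_\alpha\le1\}$. The Kolmogorov width $d_{N,\alpha}$ is the infimum of $E_\alpha(V)$ over all spaces of dimension $N$. For an ellipsoid in a Hilbert space it equals the $(N+1)$-th largest semi-axis [9]. Hence

$$d_{N,\alpha}=(1+o(1))(\pi N^{1/d})^{-\alpha}. \tag{19}$$

**Proposition 4.** *Consider sequences of nonnegative bases with $N\to\infty$.*

*1) For $0<\lambda<1$, let $K(\lambda)$ be the infimum of $\liminf\kappa$ over the sequences with $\limsup E_\alpha/d_{N,\alpha}\le\lambda^{-\alpha}$ for every $\alpha>0$. Then*

$$\Bigl(1+c_d\ln\frac1{1-\lambda}\Bigr)^d\le K(\lambda)\le\Bigl(1+C_0\ln\frac1{1-\lambda}\Bigr)^d. \tag{20}$$

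*2) For a single $\alpha\ge2$, let $K_\alpha$ be the same infimum over the sequences with $\limsup E_\alpha/d_{N,\alpha}\le2$. Then*

$$c_d(\ln\alpha)^d\le K_\alpha\le C_d(\ln\alpha)^d. \tag{21}$$

*Both upper bounds are achieved by the networks of Proposition 1.*

Earlier work relevant to these statements is of three types.

The first type concerns rates. Mhaskar [2] obtained the order $N^{-\alpha/d}$ with one prescribed hidden layer, and recent constructions are due to Li, Mao and Xu [3], Fu and Wang [4], and Bi and Deng [5]. These results use one layer fewer than Eq. (2) and do not require periodicity, but they do not give bounded condition numbers. De Ryck, Lanthaler and Mishra [10] localize with two layers of hyperbolic tangents, using several neurons per cell. The rate in Eq. (13) is thus known. What is new is its combination with Eqs. (10)–(12) and with the sharp trade-off of Eq. (20).

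The second type concerns stable combinations of neurons. Kyriazis and Petrushev [11] construct unconditional bases whose elements combine a fixed number of shifts and dilates of one smooth decaying function. One can also orthonormalize any $N$ independent neurons by an added linear layer, which doubles the number of units and produces signed functions. In Proposition 1 the positive local neurons themselves are stable, and they account for all but a vanishing fraction of the network.

The third type concerns positivity. The space $L^2$ has no nonnegative Riesz basis; see Powell and Spaeth [12], and Nikolski and Volberg [13], who trace the result to Arutyunyan. It does have a nonnegative Schauder basis [14]. Equation (20) is a quantitative finite-dimensional counterpart of the first fact, with $\lambda\to1$ playing the role of completeness.

## 6. Examples

The following transfer functions are admissible. Equation (3) follows by differentiation. Equation (4) follows from the formula for the inverse, with $\theta=1/2$ and $s_0$ small.

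| $S(t)$ | $S^{-1}(z)$ |
|---|---|
| $(1+\tanh(t/2))/2$ | $\ln(z/(1-z))$ |
| $1/2+\pi^{-1}\arctan t$ | $-\cot\pi z$ |
| $(1+t/\sqrt{1+t^2})/2$ | $(2z-1)/(2\sqrt{z(1-z)})$ |
| $\ln(1+e^t)$ | $\ln(e^z-1)$ |

The classical positive local bases are the B-splines. For order $m$, $d=1$ and an even number of equally spaced periodic knots, the Gram matrix has the eigenvalues $1$ and $\sum_{l\in\mathbb Z}(2/(\pi(2l+1)))^{2m}$, up to a common factor. Hence $\kappa\ge\frac13(\pi/2)^{2m}$. The rate $N^{-\alpha}$ requires $m\ge\alpha$, so the condition number is exponential in $\alpha$. By Eq. (21), single neurons come within a factor two of the best linear error with $\kappa=O(\ln\alpha)$.

## 7. Conclusions

For periodic targets and admissible transfer functions, the conflict between accuracy and stability found in [1] can be removed by a second hidden layer. The optimal rate is compatible with locality, with one neuron per basis function, and with a condition number close to one. A trade-off remains in the error constant, and Eq. (20) determines it for all nonnegative bases.

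The results are asymptotic, and the required values of $N$ may be large. No numerical experiments are reported. The logarithmic powers in Eqs. (10) and (16) are not claimed to be optimal, and stable approximation of nonperiodic targets up to the boundary is not treated.

## Appendix A

**Auxiliary facts.** For a Schwartz function $\varphi$ and $s>0$, Poisson summation gives

$$\sum_{k\in\mathbb Z}e^{\mathrm i\xi sk}\varphi(y-sk)=\frac1s\sum_{l\in\mathbb Z}\hat\varphi\Bigl(\xi+\frac{2\pi l}s\Bigr)e^{\mathrm i(\xi+2\pi l/s)y}. \tag{22}$$

If the integer $s$ divides $M$, the Cauchy–Schwarz inequality gives

$$\int_0^M\Bigl|\sum_{0\le k<M/s}c_kh^\circ(y-sk)\Bigr|^2dy\le\|h\|_{L^1}\Bigl(\sup_y\sum_{k\in\mathbb Z}|h(y-sk)|\Bigr)\sum|c_k|^2. \tag{23}$$

Let $\mathcal G$ be the Gevrey class of functions with $\sup|h^{(m)}|\le C^{m+1}(m!)^{3/2}$ for all $m$. It is closed under products and under composition with entire functions, and it contains an even probability density $h_0$ supported in $[-1,1]$ [15]. If $h\in\mathcal G$ has compact support, repeated integration by parts bounds its inverse Fourier transform, and the derivative of that transform, by $Ce^{-c|\operatorname{Re}z|^{2/3}}$ for $|\operatorname{Im}z|\le1$.

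Define

$$\vartheta(t)=\cos\Bigl(\frac\pi2\int_{-\infty}^th_0\Bigr),\qquad\chi(\xi)=\vartheta\Bigl(\frac6\pi\Bigl(|\xi|-\frac\pi2\Bigr)\Bigr),\qquad m_0(\xi)=\sum_l\chi(\xi+2\pi l).$$

Then $\vartheta=1$ on $(-\infty,-1]$, $\vartheta=0$ on $[1,\infty)$, and $\vartheta(t)^2+\vartheta(-t)^2=1$. The function $\chi\in\mathcal G$ is nonnegative, equals one for $|\xi|\le\pi/3$, and vanishes for $|\xi|\ge2\pi/3$. Moreover,

$$m_0(\xi)^2+m_0(\xi+\pi)^2=1,\qquad\chi(\xi)m_0(2\xi)=\chi(2\xi). \tag{24}$$

Let $\hat v=\chi$ and $w=\omega*v(\cdot/4)^2$. Since $\omega(y)\omega(t)\le\omega(y-t)\le\omega(y)/\omega(t)$, the function $w$ is a profile with $b=1$. Its transform is supported in $[-\pi/3,\pi/3]$. Also $\hat w\ge0$, because $\chi\ge0$ and because $\hat\omega\ge0$ by Pólya's criterion: $\omega$ is even, and convex and decreasing to zero on $(0,\infty)$.

**Proof of Lemma 1.** *Small $\lambda$.* Let $\delta=3\lambda\le1$ and $v_\delta(y)=\delta v(\delta y)$. Let $\Pi$ be the indicator of $[-\frac12,\frac12)$, and put

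$$\zeta=\sum_kv_\delta(k)\Pi(\cdot-k)-v_\delta*\Pi.$$

By Poisson summation and the mean value theorem,

$$\hat\zeta(\xi)=\hat\Pi(\xi)\sum_{l\ne0}\chi\Bigl(\frac{\xi-2\pi l}\delta\Bigr),\qquad|\zeta(y)|\le\sup_{|t|\le1/2}|v_\delta'(y+t)|\le C_1\delta^2w(\delta y), \tag{25}$$

where $C_1$ is absolute. Define

$$\rho(y)=2C_1\delta^2w(\delta y)-\zeta(y),\qquad\varphi=(\Pi+\rho)*\Gamma,$$

where $\Gamma$ is a centered Gaussian density so narrow that $\|\Pi*\Gamma-\Pi\|_{L^1}\le\delta^2$. The function $\Pi+\rho$ lies between two positive multiples of $\omega(\delta y)$. Since $|\Gamma(y+\mathrm i\eta)|\le C\Gamma(y)$ for $|\eta|\le1$, the function $\varphi$ is a profile.

The integer shifts of $\Pi^\circ$ are orthonormal, and $\varphi-\Pi=\rho*\Gamma+(\Pi*\Gamma-\Pi)$. Apply Eq. (23) with $s=1$. For $h=\rho*\Gamma$, both factors involving $h$ are at most $C\delta$. For $h=\Pi*\Gamma-\Pi$, they are at most $\delta^2$ and $2$. The $M$ shifts of $\varphi^\circ$ therefore have Riesz bounds $(1\pm C\delta)^2$, with $C$ absolute. Choose $\lambda_0$ so that $C\delta\le1/2$ for $\lambda\le\lambda_0$. The ratio of the bounds is then at most $1+C'\lambda$, which gives Eq. (9).

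By Eq. (25) and the support of $\hat w$, one has $\hat\varphi(\xi+2\pi l)=0$ for $|\xi|\le\lambda\pi$ and $l\ne0$. If also $\xi\in(2\pi/M)\mathbb Z$, Eq. (22) becomes

$$\sum_{k=0}^{M-1}e^{\mathrm i\xi k}\varphi^\circ(y-k)=\hat\varphi(\xi)e^{\mathrm i\xi y}.$$

The left side is nonzero by linear independence. Hence $e^{\mathrm i\xi y}$ lies in the span.

*The case $\lambda>\lambda_0$.* Let $J\ge2$ be the least integer with $2^{-J}\le\pi(1-\lambda)$, and let $M_0=2^J$. Define $\hat u_0(\xi)=\vartheta(2^J(|\xi|-\pi))$. Since $\sum_l\hat u_0(\xi+2\pi l)^2=1$, the integer shifts of $u_0$ are orthonormal. By Eq. (22), the $M$-dimensional space $U$ spanned by the shifts of $u_0^\circ$ contains all the required exponentials.

The splitting trick [8, Chapter 10] states the following. If the $s\mathbb Z$-shifts of $u$ are orthonormal, then the $2s\mathbb Z$-shifts of the two functions with transforms $\sqrt2\,m_0(s\xi)\hat u$ and $\sqrt2\,e^{-\mathrm is\xi}m_0(s\xi+\pi)\hat u$ form an orthonormal basis of the same space. Apply it repeatedly, setting

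$$\hat\psi_1=\sqrt2\,m_0\hat u_0=\sqrt2\,\chi,\qquad\hat u_1=\sqrt2\,e^{-\mathrm i\xi}m_0(\xi+\pi)\hat u_0,$$

and, for $2\le j\le J$,

$$\hat\psi_j=\sqrt2\,e^{-\mathrm i2^{j-1}\xi}m_0(2^{j-1}\xi+\pi)\hat u_{j-1},\qquad\hat u_j=\sqrt2\,m_0(2^{j-1}\xi)\hat u_{j-1}.$$

Put $\psi_{J+1}=u_J$ and $s_j=2^{\min(j,J)}$. Each $\psi_j$ is real and is an absolutely summable combination of shifts of $u_0$. Periodization preserves orthonormality, and $\sum_j1/s_j=1$. Thus the functions $\psi_j^\circ(\cdot-s_jk)$, $0\le k<M/s_j$, form an orthonormal basis of $U$.

Write $t=|\xi|-\pi$. By Eq. (24) and induction, $\hat u_j=2^{j/2}e^{-\mathrm i\xi}\chi(2^{j-1}t)\vartheta(2^Jt)$ for $j\ge1$. For $j\le J$, the condition $m_0(2^{j-1}t+\pi)\ne0$ forces $|2^Jt|>1$, and there $\vartheta(2^Jt)$ is the indicator of $t<0$. Consequently

$$\hat\psi_j=2^{j/2}e^{-\mathrm i(1+2^{j-1})\xi}\,\Psi(2^jt)\quad(2\le j\le J),\qquad\hat\psi_{J+1}=2^{J/2}e^{-\mathrm i\xi}\,\Phi(2^Jt), \tag{26}$$

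where $\Psi(t)=\chi(t/4)m_0(t/2+\pi)\mathbf 1_{t<0}$ and $\Phi(t)=\chi(t/2)\vartheta(t)$. These are fixed compactly supported members of $\mathcal G$.

Each transform in Eq. (26) is a sum of two rescaled copies of a fixed function, placed at $\pm\pi$. Its phase factor corresponds to a shift by at most $s_j$. The Gevrey decay estimate therefore gives an absolute constant $C_2$ with

$$|\psi_j(y+\mathrm i\eta)|\le C_2s_j^{-1/2}w(y/s_j),\qquad|\eta|\le1,\quad1\le j\le J+1.$$

Let $p_j=2C_2s_j^{-1/2}w(\cdot/s_j)$. Then

$$\varphi_1=\sqrt J\,(\psi_1+p_1),\qquad\varphi_j=\psi_j+p_j\quad(2\le j\le J+1)$$

are profiles. Take the $\phi_k$ to be the functions $\varphi_j^\circ(\cdot-s_jk)$.

Let $U_1\subset U$ be the span of the even shifts of $\psi_1^\circ$. By Eq. (22) with $s=2$, it contains every $M$-periodic exponential with $|\xi|\le\pi/3$, and hence every shift of every $p_j^\circ$. In the orthonormal basis of $U$, with $U_1$ listed first, the new system therefore has the matrix

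$$Z=\begin{pmatrix}\sqrt J\,(I+X)&Y\\0&I\end{pmatrix}.$$

The entries of $X$ are $M^{-1}\sum_\xi\hat p_1(\xi)\hat\psi_1(\xi)e^{2\mathrm i\xi(k-l)}$, summed over $\xi\in(2\pi/M)\mathbb Z$. Since $\hat p_1\hat\psi_1\ge0$, the matrix $X$ is positive semidefinite, and

$$Z^{-1}=\begin{pmatrix}J^{-1/2}(I+X)^{-1}&-J^{-1/2}(I+X)^{-1}Y\\0&I\end{pmatrix}.$$

For $h=p_j$ and $s=s_j$, the two factors in Eq. (23) are $O(s_j^{1/2})$ and $O(s_j^{-1/2})$. Thus $X$ and each of the $J$ column blocks of $Y$ have norm at most an absolute constant, and $\|Y\|\le C\sqrt J$. It follows that $\|Z\|\le C\sqrt J$ and $\|Z^{-1}\|\le C$. The new system spans $U$ and has $B_1/A_1\le CJ$. For $\lambda>\lambda_0$ this is at most $C'\ln\frac1{1-\lambda}$. □

**Proof of Proposition 1.** *Step 1: Reduction to the emulation of one function.* The $N$ tensor products of the functions of Lemma 1, rescaled to $Q$ and multiplied by a constant $c_*$, have the form

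$$G_k(x)=G^\circ(M(x-x^k)),\qquad G(y)=c_*\prod_{i=1}^d\varphi_i(y_i),\qquad x^k\in Q\cap M^{-1}\mathbb Z^d.$$

Here the $\varphi_i$ are profiles, and only finitely many functions $G$ occur. Fix $c_*>0$ so that all of them satisfy $\sup G<s_0$. It suffices to construct positive neurons such that

$$\max_k\|g_k-G_k\|_{C^m(Q)}\ \text{ is negligible for each fixed }m. \tag{27}$$

Indeed, the Gram matrix of the $G_k$ has its eigenvalues between $c_*^2A_1^d/N$ and $c_*^2B_1^d/N$. By Eq. (27), the Gram matrix of the $g_k$ differs from it negligibly in operator norm. This gives Eq. (11). Equation (12) follows from Eq. (8).

Let $\Omega=\lambda\pi M$. By Lemma 1, $f_\Omega=\sum c_kG_k$, where the $c_k$ are linear in $f$ and $\sum c_k^2\le CN\|f\|^2$. Set $f_a=\sum c_kg_k$. Then $\|f_\Omega-f_a\|_{C^m(Q)}$ is at most a negligible multiple of $\|f\|$. Together with Eq. (7), this gives Eqs. (13) and (14).

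*Step 2: Inversion of the transfer function.* By Eq. (8) and Cauchy's estimate, a profile satisfies $|\varphi'(z)|\le C\varphi(y)$ for real $y$ and $|z-y|\le1/2$. Hence there is $0<\tau<1/2$ such that $|G(z)-G(y)|<\theta G(y)$ for real $y$ and complex $z$ with $|z-y|\le\tau$. The function $F=S^{-1}\circ G$ is therefore holomorphic for $|\operatorname{Im}z|\le\tau$. Equation (3) gives $|S^{-1}(s)|\le Cs^{-1/a}$. With Eqs. (4) and (8), this yields

$$F(y)\le-1,\qquad|F(z)|\le C|F(y)|\le C'e^{C'\sqrt{|y|}}\qquad(|z-y|\le\tau). \tag{28}$$

*Step 3: A trigonometric polynomial of low degree.* Put $\ell=(\ln M)^{4/3}$ and $L=\ell^2$. Then $e^{-c\ell}$ is negligible for every $c>0$. For $|x|\le1/2$ let

$$\sigma_i=\frac M{2\pi}\sin2\pi x_i,\qquad r_i=\frac M\pi\sin\pi x_i,$$

so that $|\sigma_i|\le|r_i|\le M|x_i|\le\frac\pi2|r_i|$.

For $|r|\le4L$ and large $M$, one has $Mx=y(\sigma)$, where $y_i(\sigma)=\frac M{2\pi}\arcsin(2\pi\sigma_i/M)$. For complex $|\sigma|\le5L$, one has $y(\sigma)=\sigma+O(L^3/M^2)$. By Eq. (28), $F(y(\sigma))$ is holomorphic and bounded by $e^{C\ell}$ within distance $\tau/2$ of the cube $[-4L,4L]^d$.

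This neighborhood contains a product of Bernstein ellipses with parameter $1+c/L$. The Chebyshev coefficient of index $(k_1,\dots,k_d)$ is consequently at most $2^de^{C\ell}(1+c/L)^{-k_1-\dots-k_d}$, by [16, Theorem 8.1] applied in each variable. Truncation gives a real polynomial $P$, of degree at most $p=\lceil C\ell^3\rceil$ in each variable, with $|P(\sigma)-F(y(\sigma))|\le e^{-\ell}$ on the cube.

A polynomial of degree $p$ bounded by one on $[-1,1]$ is bounded by $(2|t|)^p$ for real $|t|\ge1$. Hence, for all real $\sigma$,

$$|P(\sigma)|\le e^{C\ell}\max\{1,|\sigma|/(2L)\}^{dp}. \tag{29}$$

Define

$$D(x)=\sum_{i=1}^d\Bigl(\frac{r_i}{2L}\Bigr)^{2dp},\qquad T(x)=P(\sigma)-D(x).$$

Then $T$ is a $1$-periodic trigonometric polynomial of degree at most $dp$ in each variable, and $|T|\le M^{Cp}$. For $|r|\ge4L$, put $R=(|r|/2L)^{dp}\ge2^{dp}$. Then $D\ge R^2$, while $|P|\le e^{C\ell}R\le D/2$ by Eq. (29). Thus

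$$|T-F(Mx)+D|\le e^{-\ell}\quad(|r|\le4L),\qquad\tfrac12D\le-T\le2D\quad(|r|\ge4L). \tag{30}$$

In particular $T\le-3/4$. The function $S$ is increasing and Lipschitz on $(-\infty,0]$, so Eq. (30) gives the following estimates.

- For $|r|\le L$, one has $D\le d\,4^{-dp}$, so $S(T)-G(Mx)$ is negligible.
- For $L\le|r|\le4L$, one has $0<S(T)\le G(Mx)+Ce^{-\ell}$.
- For $|r|\ge4L$, Eq. (3) gives $0<S(T)\le CD^{-a}\le C4^{-adp}$.

In the last two cases $G(Mx)\le Ce^{-c\ell}$. Also, $G^\circ(Mx)-G(Mx)$ is negligible for $|x|\le1/2$. Hence $S(T(x))-G^\circ(Mx)$ is negligible for all $x$.

The following local comparison will be needed for derivatives:

$$|T(x')|\le C|T(x)|\qquad\text{if }|x'-x|\le M^{-2}. \tag{31}$$

To prove it, note that each $|r_i|$ changes by at most $1/M$ between the two points. Therefore $1+D$ changes by a bounded factor, and the points lie either both in $\{|r|\ge4L\}$ or both in $\{|r|\le5L\}$. On the first set $|T|$ is comparable to $1+D$. On the second it is comparable to $|F(Mx)|+1+D$, by Eq. (30) and because $|F(Mx)|\le e^{C\ell}\le D$ for $4L\le|r|\le5L$. By Eq. (28), $|F(Mx)|$ also changes by a bounded factor. This proves Eq. (31).

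*Step 4: Algebraic polynomials and derivatives.* By its degree and its bound on real points, $T(\cdot-x^k)$ is at most $M^{Cp}$ in modulus on the complex polydisc of radius four. Let $\tilde T_k$ be its Taylor polynomial of degree

$$q=\lceil C'p\ln M\rceil=O((\ln M)^5)$$

in each variable. On $[-2,2]^d$ the truncation error is at most $CM^{Cp}2^{-q}\le e^{-\ell}$. On that cube, therefore, $\tilde T_k\le-1/2$, the function $S(\tilde T_k)-G_k$ is negligible, and $\tilde T_k$ satisfies Eq. (31).

Apply Markov's inequality on the cube of half-side $M^{-2}$ centered at $x\in Q$. It bounds each derivative of $\tilde T_k$ of order $m$ at $x$ by

$$C(q^2M^2)^m|\tilde T_k(x)|\le CM^{3m}|\tilde T_k(x)|.$$

By Eq. (3), $|t|^j|S^{(j)}(t)|$ is bounded on $t\le0$ for every $j$. The chain rule now gives $\|S(\tilde T_k)\|_{C^m(Q)}\le C_mM^{3m}$. Also $\|G_k\|_{C^m(Q)}\le C_mM^m$. The interpolation inequality

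$$\|h\|_{C^m(Q)}\le C_m\|h\|_{C^0(Q)}^{1/2}\|h\|_{C^{2m}(Q)}^{1/2} \tag{32}$$

shows that $S(\tilde T_k)-G_k$ is negligible in every $C^m(Q)$.

*Step 5: The first layer.* This step is the standard divided-difference device [2, 17], also used in Eqs. (11)–(12) of [1]. A smooth function which is not a polynomial on an open interval has a point there at which none of its derivatives vanishes [17, Section 3]. Let $t_0<0$ be such a point for $S$. Take the $W=(q+1)^d$ neurons

$$S(t_0+h\langle l,x\rangle),\qquad l\in\{0,\dots,q\}^d.$$

For $\gamma\in\{0,\dots,q\}^d$ and $m=\sum\gamma_i$, form their mixed forward difference of order $\gamma$ in $l$, and divide it by $h^mS^{(m)}(t_0)$. As $h\to0$, the result converges to $x^\gamma$ on $Q$, together with all derivatives.

Replacing the monomials of $\tilde T_k$ by these combinations defines $T_k$. For each fixed $M$, choose $h>0$ so small that $T_k<0$ on $Q$ and $\|S(T_k)-S(\tilde T_k)\|_{C^M(Q)}\le e^{-M}$ for all $k$. Then $g_k=S(T_k)$ is positive, and Eqs. (27) and (10) hold. □

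**Proof of Proposition 2.** Steps 1 and 2 above, and the number $L=(\ln M)^{8/3}$, are retained. Under Eq. (16), each $C^m(Q)$ norm of $g_k$ grows at most polynomially in $M$. By Eq. (32), it is therefore enough to prove Eq. (27) for $m=0$.

Here $F=\ln(G/(1-G))$, so $|F(z)|\le C(1+|z|)$ for $|\operatorname{Im}z|\le\tau$. Let

$$\beta_R(t)=S(t+R)-S(t-R)=\frac{\sinh R}{\cosh t+\cosh R}$$

be the bell-shaped function of [1]. It satisfies $|\beta_R(t)|\le C\min\{1,e^{R-|\operatorname{Re}t|}\}$ for $|\operatorname{Im}t|\le1$, and $0\le1-\beta_R(t)\le2e^{|t|-R}$ for real $t$.

Choose $L'\in[10L,20L]$ with $M/L'$ an integer. Let $\tilde F$ be the $L'$-periodization of $F(y)\prod_i\beta_{3L}(y_i)$. Then $|\tilde F|\le CL$ for $|\operatorname{Im}z|\le\tau$, and $\tilde F-F$ is negligible for real $|y|\le2L$. Define the $1$-periodic function

$$T(x)=\tilde F(Mx)-L^2\sum_{i=1}^d\bigl(1-\beta_{3L/2}^\circ(Mx_i)\bigr). \tag{33}$$

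For $|x|\le1/2$ the following hold up to negligible errors:

- $T=F(Mx)$ if $|Mx|\le L$;
- $T\le F(Mx)$ if $L\le|Mx|\le2L$;
- $T\le CL-L^2/2$ if $|Mx|\ge2L$.

As in Step 3, $S(T(x))-G^\circ(Mx)$ is negligible. Since $S$ is Lipschitz, it remains to approximate all the functions $T(\cdot-x^k)$ on $Q$, with negligible error, by one first layer.

In the second term of Eq. (33), only three translates in each periodization are not negligible. The centers lie on the grid, so all $k$ together need $O(M)$ neurons. Their input weights and biases are $O(M)$, and their outgoing weights are $O(L^2)$.

The Fourier coefficient of $\tilde F$ at $\xi\in(2\pi/L')\mathbb Z^d$ is at most $CLe^{-\tau|\xi|}$. Only the $O(L^{2d})$ frequencies with $|\xi|\le L$ need be kept. A shift by $x^k$ changes only the phases of their coefficients.

For each such frequency put $t=M\langle\xi,x\rangle$, so that $|t|\le dLM$ on $Q$. Since $\hat\beta_1(\eta)=2\pi\sin\eta/\sinh\pi\eta$, Eq. (22) with $s=1/L$ gives

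$$e^{\mathrm it}=\frac1{L\hat\beta_1(1)}\sum_{|l|\le2dL^2M}e^{\mathrm il/L}\beta_1(t-l/L)+O(e^{-L}).$$

Substitute this into the truncated Fourier series and take real parts. The result uses $O(ML^{2d+2})$ neurons, common to all $k$. Their input weights and biases are $O(LM)$, and their outgoing weights are $O(1)$. The biases $b_{k0}$ are $O(L^2)$. These bounds imply Eq. (16). □

**Proof of Proposition 3.** The hypothesis extends to complex polynomials by separating real and imaginary parts. Scale the $g_k$ by a common factor so that the Gram eigenvalues lie in $[1,\kappa]$. Let $\mathcal P$ be the orthogonal projection onto $V$, and let $\mathcal Sf=\sum_k\langle f,g_k\rangle g_k$. Then $\mathcal P\le\mathcal S\le\kappa\mathcal P$. The projection is injective on the given polynomials, so $\lambda\le1$.

Extend the $g_k$ periodically and define

$$u(z)=\sum_k\int_Qg_k(y+z)g_k(y)\,dy.$$

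Then $0\le u\le\kappa N$. The Fourier coefficients of $u$ are $a_j=\langle\mathcal Se_j,e_j\rangle\ge0$. Since $\sum_j\|\mathcal Pe_j\|^2=N$,

$$\int_Qu=a_0\le\kappa,\qquad a_j\ge1-\varepsilon^2\quad(|j|\le n),\qquad\sum_{|j|>n}a_j\le\kappa\eta(2n+1)^d. \tag{34}$$

*Proof of Eq. (18).* Let $m=\lfloor\eta^{1/d}(n+1)\rfloor$. If $m\ge n$, the right side of Eq. (18) is zero. Otherwise put

$$h(t)=\sum_{m<|l|\le n}\frac{e^{2\pi\mathrm ilt}}l.$$

The partial sums of $\sum_{l\ge1}l^{-1}\sin lt$ are bounded by an absolute constant [18, Chapter II]. Hence $|h|\le C_3$, with $C_3$ absolute. Integrating $\overline{e_{(n,\dots,n)}(z)}\prod_ih(z_i)$ against the nonnegative function $u$ gives

$$\Bigl|\sum_{m<|l_1|,\dots,|l_d|\le n}\frac{a_{(n-l_1,\dots,n-l_d)}}{l_1\cdots l_d}\Bigr|\le C_3^d\kappa.$$

The terms with all $l_i>0$ sum to at least $\frac34\bigl(\ln\frac{n+1}{m+1}\bigr)^d$. Every other term has its index outside $|j|\le n$. By Eq. (34), these other terms have total modulus at most

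$$(m+1)^{-d}\kappa\eta(2n+1)^d\le2^d\kappa.$$

Since $\frac{m+1}{n+1}\le\eta^{1/d}+\frac1{n+1}$, Eq. (18) follows.

*Proof of Eq. (17).* It may be assumed that $\kappa\le2$. Put $t=\kappa-1+\varepsilon$, so that $\|\mathcal Se_j-e_j\|\le t$ for $|j|\le n$. Let

$$\mu_k=\int_Qg_k>0,\qquad p_k=\mu_kg_k,\qquad p=\sum_kp_k=\mathcal S1.$$

Then $\|p\|\le\kappa$, $\|p-1\|\le t$ and $\sum\mu_k^2=a_0\le\kappa$. Since $\|g_k\|\ge1$,

$$\sum_{k\ne l}\int_Qp_kp_l=\|p\|^2-\sum_k\mu_k^2\|g_k\|^2\le(\kappa-1)\sum_k\mu_k^2\le\kappa t.$$

Fix $|j|\le n$ and let $z_k=\langle e_j,g_k\rangle/\mu_k$. Positivity gives $|z_k|\le1$. Also $\mathcal Se_j=\sum_lz_lp_l$, and therefore

$$e_j-z_k=(e_j-\mathcal Se_j)+\sum_{l\ne k}(z_l-z_k)p_l+z_k(p-1).$$

Take moduli, multiply by $p_k$, sum over $k$ and integrate. The three terms contribute at most $\kappa t$, $2\kappa t$ and $\kappa t$. Consequently

$$\int_Qu\,|e_j-1|=\sum_k\iint g_k(x)g_k(y)|e_j(x)-e_j(y)|\,dx\,dy\le2\sum_k\int_Qp_k|e_j-z_k|\le16t. \tag{35}$$

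For $|y|\le1/2$,

$$\frac1{2n+1}\sum_{|l|\le n}|e^{2\pi\mathrm ily}-1|\ge\frac12\min\{1,n|y|\}.$$

If $n|y|\le1/2$, this follows from $|e^{2\pi\mathrm ily}-1|\ge4|ly|$. Otherwise it follows from $\bigl|\sum_{|l|\le n}e^{2\pi\mathrm ily}\bigr|\le1/(2|y|)<n$.

Let $\rho=\frac12(8N)^{-1/d}$. Since $u\le2N$ and $a_0\ge3/4$, the integral of $u$ over $\rho<|z|\le1/2$ is at least $1/2$. Average Eq. (35) over the $2n+1$ frequencies on each coordinate axis, and then over the $d$ axes. The result is

$$16t\ge\frac1{4d}\min\{1,n\rho\}\ge\frac\lambda{192\,d},$$

which proves Eq. (17). □

**Proof of Proposition 4.** The upper bound in Eq. (20) follows from Eqs. (11), (14) and (19). Taking $\lambda=2^{-1/\alpha}$, for which $1-\lambda\ge1/(2\alpha)$, gives the upper bound in Eq. (21).

For the lower bounds, fix $0<\mu<1$ and let $n=\lfloor\mu N^{1/d}/2\rfloor$. Then $(2n+1)N^{-1/d}\to\mu$. A polynomial with frequencies $|j|\le n$ satisfies $\|f\|_\alpha\le(1+(2\pi n)^2)^{\alpha/2}\|f\|$. By Eq. (19), the largest relative distance $\varepsilon$ of such a polynomial from $V$ obeys

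$$\limsup\varepsilon\le\mu^\alpha\limsup E_\alpha/d_{N,\alpha}. \tag{36}$$

In case 1), take $\mu<\lambda$ and let $\alpha\to\infty$ in Eq. (36). This shows that $\varepsilon\to0$. Apply Proposition 3 and then let $\mu\to\lambda$ to obtain

$$K(\lambda)\ge\max\Bigl\{1+c_d\lambda,\ c_d\Bigl(\frac1d\ln_+\frac1{\lambda^{-d}-1}\Bigr)^d\Bigr\}.$$

The second term gives Eq. (20), with a smaller constant, for $\lambda$ above some $\lambda_1(d)<1$. For $\lambda\le\lambda_1(d)$ one has $\ln\frac1{1-\lambda}\le C_d\lambda$, and the first term gives Eq. (20).

In case 2), take $\mu=1-\alpha^{-1/2}$. Equation (36) gives $\limsup\varepsilon\le2e^{-\sqrt\alpha}$. For large $\alpha$, Proposition 3 therefore applies with $\limsup\eta\le C_d\alpha^{-1/2}$, and Eq. (18) yields $K_\alpha\ge c_d(\ln\alpha)^d$. For the remaining bounded range of $\alpha$, the same inequality follows from $\kappa\ge1$ after decreasing $c_d$. □
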